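\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\bar{x}}
\newcommand{\bs}{\bar{s}}
\newcommand{\bg}{\bar{g}}
\newcommand{\bH}{\bar{H}}
\newcommand{\bK}{\bar{K}}
\newcommand{\bnu}{\bar{\nu}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Superlinear Convergence on Every Instance for Non-Symmetric Conic Optimization with Definable Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The homogeneous algorithm of Skajaa and Ye reaches accuracy $\eps$ in $O(\sqrt{\nu}\log\eps^{-1})$ Newton steps using only a barrier for the primal cone. We give an algorithm with the same oracle and the same bound whose predictor is built from the Cholesky factors of two barrier Hessians. Suppose that the barrier gradient is definable in an o-minimal structure, as it is for the standard barriers of the semidefinite, hyperbolicity, power, exponential and quantum relative entropy cones. Then the residual and the complementarity gap of the homogeneous model tend to zero Q-superlinearly on every instance whose constraint matrix has full row rank. Strict complementarity, nondegeneracy and feasibility are not assumed. If the structure is polynomially bounded, which covers semidefinite, hyperbolic and power cone programming, then the order of convergence exceeds one and $C\log\log\eps^{-1}$ Newton steps suffice. The constant $C$ is not explicit; it depends on the barrier but not on the problem data. All results are for exact real arithmetic.
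\end{abstract}

\noindent\textbf{Keywords:} Non-symmetric conic optimization, Semidefinite programming, Homogeneous self-dual model, Superlinear convergence, O-minimal structures

\medskip
\noindent\textbf{Mathematics Subject Classification:} 90C25, 90C51, 90C22, 03C64

\section{Introduction}

Skajaa and Ye \cite{SY} showed how to solve the pair
\[
\text{(P):}\ \ \min\{c^\top x:\ Ax=b,\ x\in K\},\qquad
\text{(D):}\ \ \max\{b^\top y:\ A^\top y+s=c,\ s\in K^*\}
\]
with no information about the proper cone $K\subset\R^n$ beyond the gradient and Hessian of a barrier $F$ for it. Here and throughout, $A\in\R^{m\times n}$ has full row rank. Their method works in the homogeneous self-dual embedding \cite{YTM}. Its analysis, as corrected by Papp and Y{\i}ld{\i}z \cite{PY}, shows that $O(\sqrt{\nu}\log\eps^{-1})$ iterations reduce the residual and the complementarity gap by a factor $\eps$, where $\nu$ is the parameter of $F$. Later variants change the step rule or the scaling \cite{PV,ZFD}.

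This bound describes linear convergence. Papp and Y{\i}ld{\i}z observe that the predictor step may be lengthened by a line search. We ask whether long steps can give a superlinear rate in the generality of the method itself: from the primal barrier alone, and without regularity assumptions on the instance.

For linear programming a quadratic rate is classical \cite{YGTZ}. For monotone linear complementarity problems without a strictly complementary solution, the usual first-order methods converge at best linearly \cite{MW}. A superlinear rate can be restored there \cite{Miz,SWM}, because the central path is known to expand in powers of $\sqrt\mu$. For semidefinite programming, the superlinear results of \cite{KSS,LSZ,PS} require strict complementarity. Without it the exponents of the path depend on the instance; Basu and Mohammad-Nezhad \cite{BM} compute an analytic reparametrization by symbolic methods. Beyond symmetric cones, Nesterov and Tun\c{c}el \cite{NT} obtain a superlinear rate for barriers with negative curvature, under assumptions that include a sharp optimum. To our knowledge, no polynomial-time interior-point method was known to converge superlinearly on all semidefinite programs, even on all strictly feasible ones.

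We give such a method. For every logarithmically homogeneous self-concordant barrier it solves $O(\sqrt\nu\log\eps^{-1})$ Newton systems. Theorem~\ref{thm:main} adds the following for all data $(A,b,c)$, including infeasible and ill-posed instances. The path parameter $\mu_k$ measures the residual and the complementarity gap of the embedding after $k$ iterations.
\begin{itemize}
\item If the gradient of $F$ is definable in an o-minimal structure, then $\mu_{k+1}/\mu_k\to0$, at an asymptotic average cost of at most ten Newton systems per iteration. Accuracy $\eps$ takes at most $C_F\log\eps^{-1}/\log\log\eps^{-1}$ Newton systems.
\item If the structure is polynomially bounded, for instance if the gradient is semialgebraic, then $\mu_{k+1}\le\mu_k^{1+\gamma_F}$ for all large $k$. Accuracy $\eps$ takes at most $C_F\log\log\eps^{-1}$ Newton systems.
\end{itemize}
The positive constants $C_F$ and $\gamma_F$ depend only on $F$, so no condition number of the data appears. They are not explicit and may deteriorate rapidly with the dimension. We work in exact arithmetic with square roots, and we do not improve the orders known under strict complementarity. A doubly logarithmic dependence on $\eps$ is also attained for semialgebraic problems by the algebraic algorithms of Renegar \cite{Ren92}. Those need the defining formulas and are exponential in the dimension, whereas our method treats the barrier as a black box.

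The idea is to view the central path in the moving frame given by the Cholesky factor of the barrier Hessian. In this frame, self-concordance bounds both the step from one path point to the next and the change of the frame. Bounded definable functions vary little outside the neighborhoods of boundedly many points. On long stretches, therefore, the path is nearly the orbit of one affine map. Two points and their Cholesky factors determine this map, and the predictor iterates it. No exponent has to be known or identified.

Several ingredients have precedents. Extrapolation along barrier trajectories goes back to Fiacco and McCormick \cite{FM}, and extrapolation with an estimated fractional exponent is the power series endgame of \cite{MSW}. O-minimality was used to prove convergence of central paths in \cite{GP}. Cutting the path into boundedly many simple pieces underlies the linear programming algorithm of Vavasis and Ye \cite{VY}. Our analysis of the Newton step adapts that of \cite{PY}.

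Section~\ref{sec:pre} collects the facts we need about barriers and definability. Section~\ref{sec:algo} states the algorithm and proves the main theorem. Appendix~A contains two deferred proofs, and Appendix~B compares the new predictor with the tangent predictor on a small example.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $C^\circ$ for the interior of a set $C$. A \emph{barrier} always means a logarithmically homogeneous self-concordant barrier in the sense of \cite{Ren01}. Its gradient and Hessian are $g$ and $H$. We let $R(x)$ be the Cholesky factor of the Hessian, that is, the upper triangular matrix with positive diagonal such that $H(x)=R(x)^\top R(x)$. The local norms are $\|v\|_x:=\|R(x)v\|$ and $\|v\|_x^*:=\|R(x)^{-\top}v\|$.

\subsection{Self-Concordance and Logarithmic Homogeneity}

\begin{theorem}[see Chapters 2 and 3 in \cite{Ren01}, and Section 2 and Appendix A in \cite{PY}]\label{thm:sc}
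Let $F$ be a barrier for $K$ with parameter $\nu$, and let $x\in K^\circ$. Then $\|x\|_x^2=-x^\top g(x)=\nu$, and every $s$ with $\|s+g(x)\|_x^*<1$ lies in $(K^*)^\circ$. If $r:=\|u-x\|_x<1$, then $u\in K^\circ$ and, for all $v$,
\begin{gather}
(1-r)\|v\|_x\le\|v\|_u\le\frac{\|v\|_x}{1-r},\qquad \|v\|_u^*\le\frac{\|v\|_x^*}{1-r},\label{eq:norms}\\
\|g(u)-g(x)-H(x)(u-x)\|_x^*\le\frac{r^2}{1-r}.\label{eq:taylor}
\end{gather}
\end{theorem}

Cholesky factors at nearby points are close in a relative sense, however ill-conditioned the Hessian is. The proof of the next lemma is in Appendix~A.

\begin{lemma}\label{lem:chol}
If $\|u-x\|_x\le e\le1/10$, then $E:=R(u)R(x)^{-1}$ satisfies $\|E^{\pm1}\|\le10/9$ and $\|E^{\pm1}-I\|\le5\sqrt n\,e$.
\end{lemma}

\subsection{Definability}

An \emph{o-minimal structure} is a family of subsets of the spaces $\R^k$ with three properties. It contains the semialgebraic sets. It is closed under finite unions, complements, products and coordinate projections. Its members in $\R$ are finite unions of points and intervals. Members of the family, and maps whose graphs are members, are called \emph{definable}. Whatever is specified by a first-order formula in definable objects is definable; this includes derivatives, Cholesky factors, and suprema of bounded families. The structure is \emph{polynomially bounded} if each definable $f:\R\to\R$ is $O(t^k)$ as $t\to\infty$ for some $k$.

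\begin{definition}
A barrier is \emph{tame} if its gradient is definable in some o-minimal structure. It is \emph{polynomially tame} if the structure can be chosen polynomially bounded.
\end{definition}

Barriers with a rational gradient are polynomially tame. They include the standard barriers for the orthant, second-order, semidefinite and hyperbolicity cones and their sections, such as dual sum-of-squares cones. The standard barriers for power cones with arbitrary real exponents are polynomially tame by \cite{Mil1}. By Wilkie's theorem \cite{Wil}, every barrier built from algebraic operations, exponentials, logarithms and eigendecompositions is tame. This covers the exponential cone and the quantum relative entropy cone \cite{FS}. Sums of the barriers just listed, which serve for products of these cones, are covered in the same way.

The first part of the next theorem combines the monotonicity theorem with uniform finiteness. The second part follows from Miller's growth dichotomy.

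\begin{theorem}[see Chapter 3 in \cite{vdD}, and \cite{Mil2}]\label{thm:omin}
Fix an o-minimal structure.
\begin{enumerate}[label=\roman*.]
\item Let $f:P\times I\to\R$ be definable, where $I$ is an interval. There is an integer $M$ such that, for every $p\in P$, at most $M$ points divide $I$ into open intervals on each of which $f(p,\cdot)$ is nondecreasing or nonincreasing.
\item Suppose the structure is polynomially bounded. If $\omega:(0,1)\to\R_+$ is definable and bounded, and $\omega(\rho)\to0$ as $\rho\to0$, then $\omega(\rho)\le C\rho^a$ on $(0,1)$ for some $C,a>0$.
\end{enumerate}
\end{theorem}

\section{The Algorithm}\label{sec:algo}

We use the notation of \cite{SY,PY} for the embedding. Let $\bx:=(x;\tau)$, $\bs:=(s;\kappa)$, $z:=(\bx;y;\bs)$, $\bK:=K\times\R_+$ and $\cF:=\bK\times\R^m\times\bK^*$. Put
\[
\res(z):=G(y;\bx)-(0;\bs),\qquad
G:=\begin{pmatrix}0&A&-b\\-A^\top&0&c\\b^\top&-c^\top&0\end{pmatrix}.
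\]
The homogeneous model asks for $z\in\cF$ with $\res(z)=0$. Because $G$ is skew-symmetric, every $z$, in $\cF$ or not, satisfies
\begin{equation}\label{eq:orth}
\res(z)=0\quad\Longrightarrow\quad\bx^\top\bs=0.
\end{equation}
The function $F(x)-\ln\tau$ is a barrier for $\bK$ in dimension $N:=n+1$, with parameter $\bnu:=\nu+1$, gradient $\bg$ and Hessian $\bH$. From now on, local norms and $R(\cdot)$ refer to this barrier.

An \emph{instance} consists of $A,b,c$ and a starting point $\bx^0\in\bK^\circ$. Let $z^0:=(\bx^0;0;-\bg(\bx^0))$, whose complementarity gap $(\bx^0)^\top\bs^0/\bnu$ equals one. The central point with parameter $\mu>0$ is the solution of
\begin{equation}\label{eq:path}
\res(z)=\mu\res(z^0),\qquad\bs=-\mu\bg(\bx),\qquad\bx\in\bK^\circ,
\end{equation}
and $\bx(\mu)$ denotes its first block. There is at most one solution, by \eqref{eq:orth}, the strict monotonicity of $\bg$ and the injectivity of $A^\top$. Linearizing \eqref{eq:path} at $u\in\bK^\circ$ gives the \emph{Newton system}
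\begin{equation}\label{eq:newton}
\res(z^+)=\mu\res(z^0),\qquad\bs^+=-\mu\big(\bg(u)+\bH(u)(\bx^+-u)\big).
\end{equation}
Its matrix has the same form as in the Skajaa--Ye algorithm. It is nonsingular by \eqref{eq:orth}, since $\bH(u)$ is positive definite and $A^\top$ is injective. We write
\[
\Phi_\mu(u):=\bx^+,\qquad\lambda_\mu(u):=\|\Phi_\mu(u)-u\|_u,
\]
and $\Phi_\mu^i$ for the $i$-fold iterate. For $u\notin\bK^\circ$ we set $\lambda_\mu(u):=\infty$. As in any line search, the barrier oracle is assumed to report this case. Note that $u$ need not satisfy any linear equation.

Algorithm~\ref{alg} visits parameters $\mu=q^t$ with integer $t$. It keeps approximations $u^-$ and $u$ of two consecutive central points, and a trial step length $j$.

\begin{algorithm}[ht]
\caption{Predictor-Corrector Algorithm with Cholesky Extrapolation}\label{alg}
\begin{algorithmic}
\STATE \textbf{Parameters:} $q:=1-1/(20\sqrt{\bnu})$ and $j_0:=5+\lceil\log_2N\rceil$
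\STATE \textbf{Input:} A barrier $F$, an instance, and a tolerance $\eps\in[0,1)$
\STATE \textbf{Termination:} As soon as a system \eqref{eq:newton} with $\mu\le\eps$ and $\lambda_\mu\le1/10$ is solved, return $z^+$.
\STATE Set $t\leftarrow0$, $u\leftarrow\bx^0$, $j\leftarrow j_0$.
\LOOP
\STATE \textbf{Prediction} (skipped if $t=0$)
\STATE Let $P:=R(u)^{-1}R(u^-)$ and $p(l):=u+\sum_{i=1}^lP^i(u-u^-)$.
\STATE Call $j$ \emph{acceptable} if $\lambda_{q^{t+l}}(p(l))\le2^{-j-1}$ for both $l=j-1$ and $l=j$.
\STATE While $j$ is not acceptable and $j>j_0$, set $j\leftarrow j/2$.
\STATE \textbf{Correction}
\IF{$t>0$ and $j$ is acceptable}
\STATE \emph{Long step:} set $u^-\leftarrow\Phi^4_{q^{t+j-1}}(p(j-1))$ and $u\leftarrow\Phi^4_{q^{t+j}}(p(j))$; then $t\leftarrow t+j$ and $j\leftarrow2j$.
\ELSE
\STATE \emph{Short phase:} let $w_0:=u$ and $w_i:=\Phi_{q^{t+i}}(w_{i-1})$ for $i=1,\dots,j_0$.
\STATE Set $u^-\leftarrow\Phi^{j_0}_{q^{t+j_0-1}}(w_{j_0-1})$ and $u\leftarrow\Phi^{j_0}_{q^{t+j_0}}(w_{j_0})$; then $t\leftarrow t+j_0$.
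\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

An \emph{iteration} is one pass through the loop. It needs two Cholesky factors besides its Newton systems. Each $p(l)$ is obtained by repeated squaring of the affine map $v\mapsto P(v+u-u^-)$, in $O(N^3\log l)$ operations and without barrier evaluations. Let $t_k$ be the value of $t$ after $k$ iterations and $\mu_k:=q^{t_k}$. Let $z^k$ be the solution of the Newton system that produced the corresponding $u$.

\begin{theorem}\label{thm:main}
Let $F$ be a barrier for $K$ with parameter $\nu$. The following statements hold for every instance. The constants $C_F,\gamma_F>0$ depend only on $F$.
\begin{enumerate}[label=\roman*.]
\item For $\eps>0$, Algorithm~\ref{alg} stops after at most $4\lceil20\sqrt{\bnu}\ln\eps^{-1}\rceil+8$ Newton systems. The returned point, with its parameter $\mu\le\eps$, and each $z^k$, with $\mu=\mu_k$, satisfy
\begin{equation}\label{eq:output}
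z\in\cF^\circ,\quad\res(z)=\mu\res(z^0),\quad\|\bs+\mu\bg(\bx)\|_{\bx}^*\le\frac{\mu}{80},\quad\Big|\frac{\bx^\top\bs}{\bnu}-\mu\Big|\le\frac{\mu}{80}.
\end{equation}
\item Suppose $F$ is tame. For $0<\eps\le1/16$, the algorithm solves at most $C_F\ln\eps^{-1}/\ln\ln\eps^{-1}$ Newton systems. For $\eps=0$, its first $k$ iterations solve at most $10k+C_F$ Newton systems, and
\[
\mu_{k+1}\le\mu_k\,(\ln\mu_k^{-1})^{-1/(200\sqrt{\bnu})}\qquad\text{for all large }k.
\]
\item Suppose $F$ is polynomially tame. For $0<\eps\le1/16$, the algorithm solves at most $C_F\ln\ln\eps^{-1}$ Newton systems. For $\eps=0$, one has $\mu_{k+1}\le\mu_k^{1+\gamma_F}$ for all large $k$.
\end{enumerate}
How large $k$ must be in (ii) and (iii) depends on the instance.
\end{theorem}

The proof rests on three lemmas. For real $t\ge0$, let $x_t:=\bx(q^t)$ and $R_t:=R(x_t)$. For $t\ge1$, define
\[
T_t:=R_{t-1}R_t^{-1},\qquad d_t:=R_t(x_t-x_{t-1}).
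\]
These are the change of frame and the step of the path, both expressed in the frame itself. Let $D_t$ be the sum of the absolute values of all entries of $T_{t+1}-T_t$ and $d_{t+1}-d_t$.

\begin{lemma}\label{lem:inv}
The central point exists for every $\mu\in(0,1]$. For all $t\ge1$,
\begin{equation}\label{eq:bounded}
\|d_t\|\le1/10,\qquad\|T_t^{\pm1}\|\le10/9.
\end{equation}
Algorithm~\ref{alg} is well defined, and whenever it tests a length $j$,
\begin{equation}\label{eq:inv}
\|u-x_t\|_{x_t}\le2^{-6j},\qquad\|u^--x_{t-1}\|_{x_{t-1}}\le2^{-6j}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:accept}
If $j\ge j_0$, \eqref{eq:inv} holds, and $\sum_{i=t}^{t+j-1}D_i\le2^{-5j}$, then $j$ is acceptable.
\end{lemma}

\begin{lemma}\label{lem:var}
Let $F$ be tame. There are constants $M$ and $C\ge1$, depending only on $F$, with the following property. Every instance has a set $S\subset\R_+$ with $0\in S$ and $|S|\le M$ such that $\delta(t):=\operatorname{dist}(t,S)$ satisfies
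\begin{equation}\label{eq:var1}
D_t\le\frac{C}{1+\delta(t)}\qquad\text{for all }t\ge1.
\end{equation}
If $F$ is polynomially tame, there is in addition $a\in(0,1]$, depending only on $F$, such that
\begin{equation}\label{eq:var2}
D_t\le C\,2^{-a\delta(t)}\qquad\text{for all }t\ge1.
\end{equation}
\end{lemma}

Section~\ref{sec:corr} proves Lemma~\ref{lem:inv}, and Section~\ref{sec:pred} proves Lemmas~\ref{lem:accept} and \ref{lem:var}. Only the last of these uses definability.

\subsection{Correction}\label{sec:corr}

\begin{proposition}\label{prop:newton}
Let $u\in\bK^\circ$, $\mu>0$ and $\lambda:=\lambda_\mu(u)$, and let $z^+$ solve \eqref{eq:newton}.
\begin{enumerate}[label=\roman*.]
\item If $\lambda\le1/10$, then $z^+$ satisfies \eqref{eq:output}, and $\lambda_\mu(\bx^+)\le(\lambda/(1-\lambda))^2\le2\lambda^2$.
\item If $\lambda\le1/10$, then $\bx(\mu)$ exists and $\|u-\bx(\mu)\|_{\bx(\mu)}\le2\lambda$.
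\item If $\bx(\mu)$ exists and $r:=\|u-\bx(\mu)\|_{\bx(\mu)}\le1/10$, then $\lambda\le2r$.
\item For $\theta\in(0,1]$, one has $\lambda_{\theta\mu}(u)\le\lambda+(1-\theta)(\sqrt{\bnu}+\lambda)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Both $\|\bx^+-u\|_u$ and $\|\bs^+/\mu+\bg(u)\|_u^*$ equal $\lambda$, so $z^+\in\cF^\circ$ by Theorem~\ref{thm:sc}. Let
\[
\psi:=\bs^+/\mu+\bg(\bx^+)=\bg(\bx^+)-\bg(u)-\bH(u)(\bx^+-u).
\]
By \eqref{eq:norms} and \eqref{eq:taylor}, $\|\psi\|_{\bx^+}^*\le(\lambda/(1-\lambda))^2\le1/81$. Since $(\bx^+)^\top\bs^+/\mu-\bnu=(\bx^+)^\top\psi$ and $\|\bx^+\|_{\bx^+}=\sqrt{\bnu}$, this proves \eqref{eq:output}.

The next Newton step changes $\bx^+$ by some $\Delta$ and changes $\bs^+$ by $-\mu(\psi+\bH(\bx^+)\Delta)$. It leaves the residual unchanged, so \eqref{eq:orth} gives $\|\Delta\|_{\bx^+}^2=-\Delta^\top\psi$. Hence $\lambda_\mu(\bx^+)\le\|\psi\|_{\bx^+}^*$.

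(ii) Let $u_i:=\Phi_\mu^i(u)$. By (i), $\lambda_\mu(u_i)\le8^{-i}\lambda$. Applying \eqref{eq:norms} $i$ times gives $\|u_{i+1}-u_i\|_u\le(10/72)^i\lambda$. So $u_i$ converges to a point $u_\infty$ with $\|u_\infty-u\|_u\le1.2\lambda$, which lies in $\bK^\circ$. The accompanying vectors $\bs$ converge to $-\mu\bg(u_\infty)$, and the vectors $y$ converge because $A^\top$ is injective. The limit solves \eqref{eq:path}. Finally, \eqref{eq:norms} gives $\|u_\infty-u\|_{u_\infty}\le1.2\lambda/(1-0.12)\le2\lambda$.

(iii) Let $w:=\bx(\mu)$ and $r':=\|w-u\|_u\le r/(1-r)$. Apply \eqref{eq:orth} to the difference between $z^+$ and the central point. This yields
\[
\|\bx^+-w\|_u^2=(\bx^+-w)^\top\big(\bg(w)-\bg(u)-\bH(u)(w-u)\big).
\]
By \eqref{eq:taylor}, $\|\bx^+-w\|_u\le r'^2/(1-r')$. Therefore $\lambda\le r'/(1-r')\le r/(1-2r)\le2r$.

(iv) Let $z'$ solve \eqref{eq:newton} with parameter $\theta\mu$. Then $\res(z'-\theta z^+)=0$ and $\bs'-\theta\bs^+=-\theta\mu\bH(u)(\bx'-\bx^+)$. By \eqref{eq:orth},
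\[
\|\bx'-\bx^+\|_u^2=-(1-\theta)(\bx^+)^\top\bH(u)(\bx'-\bx^+).
\]
Thus $\|\bx'-\bx^+\|_u\le(1-\theta)\|\bx^+\|_u\le(1-\theta)(\sqrt{\bnu}+\lambda)$, and the triangle inequality finishes the proof.
\end{proof}

Parts (i) and (ii) together show that
\begin{equation}\label{eq:quad}
\lambda_\mu(u)\le1/10\quad\Longrightarrow\quad\|\Phi_\mu^i(u)-\bx(\mu)\|_{\bx(\mu)}\le(2\lambda_\mu(u))^{2^i}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
We have $\bx(1)=\bx^0$. If $\bx(\mu)$ exists and $\theta\in[q,1]$, then $\lambda_{\theta\mu}(\bx(\mu))\le1/20$ by Proposition~\ref{prop:newton}(iv). By part (ii), $\bx(\theta\mu)$ exists and $\|\bx(\mu)-\bx(\theta\mu)\|_{\bx(\theta\mu)}\le1/10$. Induction gives existence on $(0,1]$. The case $\theta=q$ and \eqref{eq:norms} give \eqref{eq:bounded}.

We prove \eqref{eq:inv} by induction over the iterations. Halving $j$ preserves it. After a long step of length $j$, \eqref{eq:quad} bounds both errors by $2^{-16j}\le2^{-6(2j)}$, as required for the new length $2j$.

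A short phase occurs only when $j=j_0$. It starts with $\lambda_{q^t}(w_0)\le1/30$: this quantity is zero if $t=0$, and otherwise \eqref{eq:inv} and Proposition~\ref{prop:newton}(iii) apply. If $\lambda_{q^{t+i-1}}(w_{i-1})\le1/30$, then parts (iv) and (i) give
\[
\lambda_{q^{t+i}}(w_{i-1})\le\tfrac1{30}+\tfrac1{20}+\tfrac1{600}<\tfrac1{10},\qquad\lambda_{q^{t+i}}(w_i)\le\tfrac1{50}.
\]
So all $w_i$ are defined. By \eqref{eq:quad}, the two final errors are at most $25^{-2^{j_0}}\le2^{-6j_0}$.
\end{proof}

\subsection{Prediction}\label{sec:pred}

\begin{proof}[Proof of Lemma~\ref{lem:accept}]
Since $R_tR_{t+i}^{-1}=T_{t+1}\cdots T_{t+i}$, the central path satisfies the identity
\begin{equation}\label{eq:exact}
R_t(x_{t+l}-x_t)=\sum_{i=1}^lT_{t+1}\cdots T_{t+i}\,d_{t+i}.
\end{equation}
The predictor is the same expression with frozen coefficients. To see this, let $\hat T:=R(u^-)R(u)^{-1}$, $\hat d:=R(u)(u-u^-)$ and $E:=R(u)R_t^{-1}$. Then $P=R(u)^{-1}\hat TR(u)$, so
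\begin{equation}\label{eq:frozen}
R_t(p(l)-u)=E^{-1}\sum_{i=1}^l\hat T^i\hat d.
\end{equation}

We first compare $(\hat T,\hat d)$ with $(T_t,d_t)$. Put $e:=2^{-6j}$ and $\beta:=5\sqrt Ne$. Because $20\sqrt N\le2^{j_0}\le2^j$, we have $4\beta\le2^{-5j}$. With $E_-:=R(u^-)R_{t-1}^{-1}$,
\[
\hat T=E_-T_tE^{-1},\qquad\hat d=E\big(d_t+R_t(u-x_t)-R_t(u^--x_{t-1})\big).
\]
Lemma~\ref{lem:chol}, applied in dimension $N$, together with \eqref{eq:bounded} and \eqref{eq:inv} gives
\[
\|\hat T-T_t\|\le\big(\tfrac{100}{81}+\tfrac{10}9\big)\beta\le3\beta,\qquad
\|\hat d-d_t\|\le\tfrac{\beta}{10}+\tfrac{10}9\big(e+\tfrac{10}9e\big)\le\beta.
\]
In particular, $\|\hat T\|\le2$ and $\|\hat d\|\le1$. By the hypothesis on the $D_i$, both $\|T_{t+i}-\hat T\|$ and $\|d_{t+i}-\hat d\|$ are at most $\eta:=3\beta+2^{-5j}$ for $1\le i\le j$.

Replacing the $i+1$ factors of a product one at a time, we obtain
\[
\|T_{t+1}\cdots T_{t+i}\,d_{t+i}-\hat T^i\hat d\|\le(i+1)2^i\eta.
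\]
Now let $l\le j$, subtract \eqref{eq:exact} from \eqref{eq:frozen}, and use $\|u-x_t\|_{x_t}\le e$ and $\|E^{-1}-I\|\le\beta$. Since $2(j+1)\le2^j$,
\[
\|p(l)-x_{t+l}\|_{x_t}\le e+2^{j+1}\beta+(j+1)2^{j+1}\eta\le4^j(\beta+\eta)\le2^{1-3j}.
\]
By \eqref{eq:bounded}, passing to the norm at $x_{t+l}$ costs a factor of at most $2^j$. Hence
\[
\|p(l)-x_{t+l}\|_{x_{t+l}}\le2^{1-2j}\le2^{-j-2}<1/10.
\]
Thus $p(l)\in\bK^\circ$, and Proposition~\ref{prop:newton}(iii) gives $\lambda_{q^{t+l}}(p(l))\le2^{-j-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Fix a structure in which $g$ is definable, polynomially bounded if possible. For each of the finitely many values $m\le n$, the instances form a definable set. The point $\bx(\mu)$ is characterized by \eqref{eq:path}, so it is a definable function of the instance and $\mu$ jointly.

Consider the entries of $T_t$, the entries of $d_t$, and $D_t$. Call these finitely many scalars the \emph{observables}. They are obtained from $\bx(\mu/q)$, $\bx(\mu)$ and $\bx(q\mu)$, where $\mu=q^t\in(0,q]$. They are therefore definable functions of the instance and $\mu$. The substitution $\mu=q^t$ need not be definable; we use only that it is monotone. By Theorem~\ref{thm:omin}(i), every instance has a set $S\supset\{0,1\}$ such that all observables are monotone in $t$ on each component of $(1,\infty)\setminus S$. The size of $S$ is bounded by some $M$ that depends only on $F$.

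The pair $(T_t,d_t)$ has at most $2N^2$ entries, all in $[-2,2]$ by \eqref{eq:bounded}. So $D_t\le8N^2$ always. We claim that, for every integer $h\ge1$,
\begin{equation}\label{eq:window}
\text{all observables are monotone on }[t-h-1,\,t+h+1]\quad\Longrightarrow\quad D_t\le8N^2/h.
\end{equation}
Indeed, since $D$ is monotone there, $D_t$ is at most each of $D_{t+1},\dots,D_{t+h}$ or at most each of $D_{t-1},\dots,D_{t-h}$. The sum of these $h$ numbers telescopes entry by entry, because the entries are monotone. It is thus at most $8N^2$, which proves the claim.

If $\delta(t)\ge3$, then \eqref{eq:window} applies with $h=\lceil\delta(t)\rceil-2\ge(1+\delta(t))/4$. Together with $D_t\le8N^2$, this proves \eqref{eq:var1} with $C=32N^2$.

Now suppose that the structure is polynomially bounded, and regard the observables as functions of $\mu$. For $\rho\in(0,1)$, consider all instances and all $\mu$ such that $[\rho\mu,\mu/\rho]\subset(0,q]$ and all observables are monotone on this interval. Let $\omega(\rho)$ be the supremum of $D$ at $\mu$ over these pairs, or zero if there are none. Monotonicity on an interval is a first-order condition, so $\omega$ is definable. It is bounded and depends only on $F$.

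By \eqref{eq:window}, $\omega(\rho)\le8N^2/h$ whenever $\rho\le q^{h+1}$, so $\omega(\rho)\to0$ as $\rho\to0$. Theorem~\ref{thm:omin}(ii) gives $\omega(\rho)\le C'\rho^{a'}$. For every instance and every $r\in(0,\delta(t))$ we have $D_t\le\omega(q^r)\le C'q^{a'r}$. Letting $r\to\delta(t)$ proves \eqref{eq:var2} with $a=\min\{1,a'\log_2q^{-1}\}$ and $C=\max\{C',32N^2\}$. The case $\delta(t)=0$ follows from $D_t\le8N^2$.
\end{proof}

\subsection{Complexity}

It remains to show that doubling and halving keep $j$ close to the length that Lemmas~\ref{lem:accept} and \ref{lem:var} allow.

\begin{proposition}\label{prop:steps}
With the notation of Lemma~\ref{lem:var}, let
\[
J(t):=\frac16\log_2\frac{1+\delta(t)}{2C}\qquad\text{or}\qquad J(t):=\frac16\Big(\frac{a\,\delta(t)}2-\log_2C\Big),
\]
where the first choice is allowed if $F$ is tame and the second if $F$ is polynomially tame. Then every length $j\le J(t)$ tested at $t$ is acceptable, and $t_{k+1}-t_k\ge J(t_k)/2$ for all $k$.
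\end{proposition}
\begin{proof}
In both cases $J$ is $1$-Lipschitz, $J(0)\le0$ and $J(t)\le\delta(t)/2$. Let $j\le J(t)$. For $t\le i<t+j$ we have $\delta(i)\ge\delta(t)/2$, so \eqref{eq:var1} or \eqref{eq:var2} gives $D_i\le2^{-6J(t)}$. The sum of these $j$ terms is at most $2^{-5j}$. By Lemma~\ref{lem:accept}, $j$ is acceptable.

We show by induction that each iteration begins with $j\ge J(t_k)/2$. This is clear for $k=0$. Assume it for $k$, and let $\sigma:=t_{k+1}-t_k$. If no length is rejected, then $\sigma=j\ge J(t_k)/2$. Otherwise the last rejected length exceeds $J(t_k)$, and $\sigma$ is at least half of that length. So $\sigma\ge J(t_k)/2$ in either case.

After a long step, the new length is $2\sigma$, while $J(t_{k+1})\le J(t_k)+\sigma\le3\sigma$. A short phase requires $J(t_k)<j_0$, so after it $J(t_{k+1})<2j_0$, while the new length is $j_0$. This completes the induction.
\end{proof}

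\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\eps>0$, let $L:=\lceil20\sqrt{\bnu}\ln\eps^{-1}\rceil$, so that $q^L\le\eps$. The run with tolerance $\eps$ is an initial part of the run with tolerance zero, and each of its iterations begins with $t_k<L$.

(i) Property \eqref{eq:output} follows from Proposition~\ref{prop:newton}(i). A rejected test costs at most two Newton systems. A long step costs eight, including its test, and a short phase costs $3j_0$. Every rejection either halves $j$ or starts a short phase, and there are never more halvings than earlier long steps. We may therefore charge $10$ systems to each long step and $3j_0+2$ to each short phase. Since $j_0\ge6$, a completed iteration is charged at most four systems per unit increase of $t$. The last iteration, begun at $t$, needs at most $\max\{8,\,2+L-t\}$ systems that have not yet been charged. The total is at most $4L+8$.

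The charge per iteration is bounded in terms of $N$. For the complexity bounds in (ii) and (iii), it thus suffices to count the indices $k$ with $t_k<L$. The $t_k$ are distinct integers, so for every $\Delta\ge0$,
\begin{equation}\label{eq:near}
\#\{k:\ \delta(t_k)\le\Delta\}\le M(2\Delta+1).
\end{equation}

(ii) Use the first choice of $J$. By \eqref{eq:near}, at most $M(2\sqrt L+1)$ iterations have $\delta(t_k)\le\sqrt L$. Each of the others advances $t$ by at least $\frac1{12}\log_2(\sqrt L/(2C))$. This is at least $\frac1{48}\log_2L$ once $L\ge(2C)^4$. Hence the number of iterations is $O(L/\log L)$, with a constant that depends only on $F$. Smaller values of $L$ are covered by (i).

A short phase requires $J(t_k)<j_0$, and hence $\delta(t_k)<2^{6j_0+1}C$. By \eqref{eq:near}, the number of short phases is bounded in terms of $F$. This gives the bound $10k+C_F$.

On a fixed instance, $\delta(t_k)=t_k-\max S$ for all large $k$. Thus $t_{k+1}-t_k\ge\frac1{13}\log_2t_k$ for all large $k$. The stated rate follows from $q\le\exp(-1/(20\sqrt{\bnu}))$, $t_k\ge\ln\mu_k^{-1}$ and $260\ln2<200$.

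(iii) Use the second choice of $J$, and let $\Delta:=\max\{1,\,4a^{-1}\log_2C\}$. The iterations with $\delta(t_k)\le\Delta$ are counted by \eqref{eq:near}. Each of the others advances $t$ by at least $a\,\delta(t_k)/48$.

For an integer $i\ge0$, the set $\{t:2^i\le\delta(t)<2^{i+1}\}$ is covered by $2M$ intervals of length $2^i$. Within this set, each such interval contains at most $1+48/a$ of the remaining $t_k$. Since $0\in S$, we have $\delta(t_k)\le t_k<L$, so only $i\le\log_2L$ occurs. The number of iterations is therefore at most
\[
M(2\Delta+1)+2M(1+48/a)(1+\log_2L).
\]
On a fixed instance, $t_{k+1}-t_k\ge J(t_k)/2\ge a\,t_k/25$ for all large $k$. This is the inequality $\mu_{k+1}\le\mu_k^{1+\gamma_F}$ with $\gamma_F=a/25$.
\end{proof}

The rates carry over to (P) and (D) whenever the homogeneous model has an informative solution. The standard argument is given in Appendix~A.

\begin{corollary}\label{cor:recover}
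Run Algorithm~\ref{alg} with $\eps=0$. The constants implied below depend on the instance.
\begin{enumerate}[label=\roman*.]
\item Suppose (P) and (D) have optimal solutions with equal objective values. Then $(x^k,y^k,s^k)/\tau^k$ lies in $K\times\R^m\times K^*$, and its primal residual, dual residual and duality gap are $O(\mu_k)$.
\item Suppose there is $y$ with $-A^\top y\in K^*$ and $b^\top y>0$, or there is $x\in K$ with $Ax=0$ and $c^\top x<0$. Then $(x,y,s):=(x^k,y^k,s^k)/\kappa^k$ satisfies $Ax=O(\mu_k)$, $A^\top y+s=O(\mu_k)$ and $b^\top y-c^\top x=1+O(\mu_k)$.
\end{enumerate}
\end{corollary}

In particular, on every semidefinite program with a primal-dual optimal pair and no duality gap, the infeasibility and the duality gap are bounded by a sequence that converges to zero with Q-order greater than one. For the exponential and relative entropy cones we have proved only the weaker rate of Theorem~\ref{thm:main}(ii). Whether a doubly logarithmic bound holds on all of their instances remains open.

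\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:chol}]
By \eqref{eq:norms}, the singular values of $E$ lie in $[1-e,(1-e)^{-1}]$. This gives the first claim. The matrix $E$ is upper triangular with positive diagonal. Its diagonal entries are eigenvalues, so they lie in the same interval and differ from one by at most $2e$.

The singular values of $E-E^{-\top}$ are $|\sigma-\sigma^{-1}|$, where $\sigma$ runs over the singular values of $E$. They are at most $3e$. Since $E^{-\top}$ is lower triangular, $E$ and $E-E^{-\top}$ have the same strictly upper triangular part. The Frobenius norm of this part is therefore at most $3\sqrt n\,e$. Hence $\|E-I\|\le2e+3\sqrt n\,e\le5\sqrt n\,e$. The same argument applies to $E^{-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:recover}]
The hypotheses provide $z^*\in\cF$ with $\res(z^*)=0$, where $\tau^*=1$ in case (i) and $\kappa^*=1$ in case (ii). Let $z$ satisfy \eqref{eq:output}. Applying \eqref{eq:orth} to $z-\mu z^0$, to $z^*$, and to their sum gives
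\[
\bx^\top\bs^*+\bs^\top\bx^*=\mu B,\qquad B:=(\bx^0)^\top\bs^*+(\bs^0)^\top\bx^*>0.
\]
The pairings on the left split into nonnegative terms, two of which are $\tau\kappa^*$ and $\kappa\tau^*$. The last coordinate of the proximity bound in \eqref{eq:output} gives $\tau\kappa\ge\mu/2$.

In case (i) we get $\kappa\le\mu B$ and $\tau\ge1/(2B)$. In case (ii) we get $\tau\le\mu B$ and $\kappa\ge1/(2B)$. Dividing the equation $\res(z)=\mu\res(z^0)$ by $\tau$ or by $\kappa$, respectively, proves the claims.
\end{proof}

\section{An Example}

This example illustrates the predictor and is not used in the proofs. For simplicity we work with the ordinary central path instead of the embedding. Consider
\[
\min\ x_2\quad\text{s.t.}\quad\begin{pmatrix}1&x_1\\x_1&x_2\end{pmatrix}\succeq0,\quad x_1\ge0,
\]
a semidefinite program with no strictly complementary solution. For the barrier $f(x)=-\ln(x_2-x_1^2)-\ln x_1$, the central path is $x(\mu)=(\sqrt{\mu/2},\,3\mu/2)$.

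A tangent step aimed at the parameter $(1-\alpha)\mu$ ends at
\[
\big((1-\alpha/2)\sqrt{\mu/2},\ (1-\alpha)\,3\mu/2\big).
\]
This point is infeasible for $\alpha>\sqrt{24}-4\approx0.899$. So even from an exactly centered point and with an exact line search, the tangent predictor reduces $\mu$ by a factor of less than ten.

Now let $\Lambda:=\operatorname{diag}(\sqrt q,q)$. Then $x(q\mu)=\Lambda x(\mu)$ and $f(\Lambda x)=f(x)-\frac32\ln q$. It follows that the Cholesky factor of the Hessian of $f$ satisfies $R(\Lambda x)=R(x)\Lambda^{-1}$. For $u^-=x(\mu/q)$ and $u=x(\mu)$ we obtain $P=\Lambda$, and
\[
p(j)=u+\sum_{i=1}^j\Lambda^i(\Lambda-I)u^-=\Lambda^ju=x(q^j\mu).
\]
The new predictor is exact for every $j$. It reads the exponents $1/2$ and $1$ from the two Cholesky factors.

\end{document}
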